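# How Many Trees Does It Take to Capture Every Meaningful Clustering?

Claude

*Autonomous unpublished manuscript*

A data set with background noise can have several legitimate clusterings. A small group of points may be a cluster in one of them and part of the background in another. Kushagra, Samadi and Ben-David [KSB16] formalize this situation. They call a clustering of a subset of the data *nice* if its clusters are well separated and the remaining points are sparse. Sparse means that every ball of $\eta$ times the largest cluster radius holds fewer than $t/2$ of these points, where $t$ is the size of the smallest cluster. Their aim is to represent all nice clusterings by one hierarchical clustering tree.

Their algorithms take $t$ as an input, and their guarantees cover the clusterings with exactly that value of $t$. But $t$ is a property of the clustering being sought, and it also determines what counts as noise. We therefore ask:

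*How many trees are needed to capture all nice clusterings of a data set, for all values of $t$ at once?*

Without noise, one tree suffices. With noise, we show that at the parameters of [KSB16] the worst-case answer on $n$ points is $\Theta(n/\log n)$. Building a separate tree for every $t$ is thus within a logarithmic factor of optimal. For $\lambda$-center separation and $\eta=1$, the answer changes abruptly at $\lambda=6$:

$$
\Theta\Big(\frac{n}{\log n}\Big)\quad\text{for }4\le\lambda<6,
\qquad\qquad
\Theta\Big(1+\frac{\log n}{\lambda}\Big)\quad\text{for }\lambda\ge 6 .
$$

In particular, no constant separation guarantees a single tree. A larger $\eta$ or a bounded dimension does. For $\lambda$ above an absolute constant, any $\eta\ge1$, and data in $\mathbf R^D$, the answer is

$$
\Theta\Big(1+\frac1\lambda\,\min\Big\{\log n,\ \ D\log\lambda,\ \ \frac{\log\lambda}{\log\eta}\Big\}\Big). \tag{1}
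$$

The same formula holds for $\alpha$-center proximity. All implied constants are absolute. The upper bounds come from polynomial-time algorithms that are given neither the number, the sizes nor the radii of the clusters. The lower bounds hold regardless of computation.

## 1 Related Work

Trees and lists as representations of all acceptable clusterings were studied by Balcan, Blum and Vempala [BBV08]. In noiseless data, strictly separated clusters form a laminar family, so one parameter-free tree holds them all. See [KDGT26] for a recent treatment. Center proximity is due to Awasthi, Blum and Sheffet [ABS12] and was developed further in [BL16]. Center separation is due to Ben-David and Haghtalab [BH14].

The closest work is [KSB16]. Given $t$, it builds a tree for $(\alpha,\eta)$-center proximity with $\alpha\ge2+\sqrt7$ and $\eta\ge1$. Given both $t$ and the cluster radius, it handles $(\lambda,\eta)$-center separation with $\lambda\ge4$ and $\eta\ge1$. Its sparse-noise lower bounds concern $\alpha\le2+\sqrt3$ and $\lambda\le4$, with $t$ fixed. Ours apply where its algorithms succeed, and for arbitrarily large $\alpha$ and $\lambda$.

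Other noise-tolerant hierarchical methods also take a size or density parameter [CD10, BLG14, MS25]. The dependence on it has been handled by computing many hierarchies [ASCN17], or by taking slices of a multi-parameter hierarchy [RS20]. We know of no earlier bounds on how many hierarchies are necessary. Tree covers of metric spaces [BFN19] also count trees, but those trees must approximate pairwise distances, which is a different requirement.

We use three existing ideas. Lemma 6 is the obstruction behind the tree-consistency algorithm of Aho, Sagiv, Szymanski and Ullman [ASSU81]. Theorem 8 uses the standard random construction of perfect hash families [FK84]. The dyadic survival argument in Lemma 17(b) is adapted from the work of Peres and Schlag on lacunary sequences [PS10].

### 1.1 Outline

Section 2 gives the definitions and three short lemmas. Section 3 treats small separation and locates the transition at $\lambda=6$. Section 4 proves (1) and determines when one tree suffices. The longer proofs are in the appendix.

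Two cases remain open. For center proximity, we only place the transition from $n/\log n$ to $\log n$ between $\alpha=5$ and $\alpha=3+2\sqrt3\approx6.46$. Also, we prove the upper bound (1) only above a large constant, which we have not optimized.

## 2 Notation and definitions

Let $X$ be a set of at most $n$ points in a metric space $(\mathbf M,d)$, with $n\ge2$. Points may share a location. Write $B(c,\rho)=\{x\in X:d(x,c)\le\rho\}$. Logarithms are to base 2, and $1/\log 1=\infty$.

A *clustering* $\mathcal C=\{S_1,\dots,S_k\}$ is a partition of some $S\subseteq X$, together with centers $s_1,\dots,s_k\in X$. This is the proper setting of [KSB16]. The points of $X\setminus S$ are its *noise*. Put
$$r_i=\max_{x\in S_i}d(x,s_i),\qquad r(\mathcal C)=\max_i r_i,\qquad m(\mathcal C)=\min_i|S_i|.$$

**Definition 1** (Nice clusterings [KSB16]). *A clustering $\mathcal C$ has $\eta$-sparse noise if $|B(c,\eta\, r(\mathcal C))\setminus S|<m(\mathcal C)/2$ for every $c\in\mathbf M$. A clustering with $\eta$-sparse noise has*

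- *$(\alpha,\eta)$-center proximity if $\alpha\, d(x,s_i)<d(x,s_j)$ whenever $x\in S_i$ and $j\ne i$;*
- *$(\lambda,\eta)$-center separation if $d(s_i,s_j)>\lambda\, r(\mathcal C)$ whenever $i\ne j$.*

We assume $\eta\ge1$ throughout. A *tree* is a laminar family of subsets of $X$, called nodes, that includes $X$ and all singletons. We add these trivial nodes without mention.

**Definition 2** (Capture). *A tree captures $\mathcal C$ if for every $i$ it has a node $N_i$ with $N_i\cap S=S_i$. For a given notion of niceness, $\tau(X)$ is the least number of trees such that every nice clustering of a subset of $X$ is captured by one of them.*

The nodes $N_i$ are pairwise disjoint, so they extend to a pruning whose nonempty traces on $S$ are the clusters. This is therefore the notion of capture in [KSB16]. Every tree captures the clusterings with $k=1$. We assume $k\ge2$, and hence $m(\mathcal C)\le n/2$.

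**Definition 3** (Gap). *A clustering has gap $\gamma\ge 0$ if $d(x,y)>\gamma r_i$ for all $i$, all $x\in S_i$ and all $y\in S\setminus S_i$.*

**Lemma 4.** *Let $\lambda>2$ and $\alpha>1$. Regardless of the noise, $\lambda$-center separation implies gap $\lambda-2$ and $(\lambda-1)$-center proximity. Also, $\alpha$-center proximity implies gap $(\alpha-1)^2/(\alpha+1)$, which is at least $\alpha-3$.*

*Proof.* The claims about separation follow from the triangle inequality. For proximity, a farthest point of $S_i$ shows that $d(s_i,s_j)>(\alpha-1)r_i$. Let $x\in S_i$ and $y\in S_j$, and put $a=d(x,s_i)$ and $b=d(y,s_j)$. Adding $\alpha a<d(x,y)+b$ to $\alpha b<d(x,y)+a$ gives $a+b<2d(x,y)/(\alpha-1)$. Hence
$$(\alpha-1)r_i<a+b+d(x,y)<\tfrac{\alpha+1}{\alpha-1}\,d(x,y).\qquad\square$$

Let $\mathcal F$ be a family of balls centered in $X$. A *$\rho$-chain* from $x$ to $y$ is a sequence of balls of $\mathcal F$ of radius at most $\rho$, in which consecutive balls intersect, the first contains $x$ and the last contains $y$. Call two points equivalent at level $\rho$ if a $\rho$-chain joins them or their distance is zero. The equivalence classes, over all $\rho\ge0$, form the *linkage tree* $\mathcal T(\mathcal F)$.

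**Lemma 5.** *Let $\mathcal C$ have gap $\gamma$. Suppose that for every $i$ with $r_i>0$, the ball $B(s_i,r_i)$ is in $\mathcal F$ and no $r_i$-chain joins $S_i$ to $S\setminus S_i$. Then $\mathcal T(\mathcal F)$ captures $\mathcal C$.*

*Proof.* Each $S_i$ lies in one class at level $r_i$. Points of different clusters are at positive distance, so that class avoids $S\setminus S_i$. This also covers $r_i=0$. $\square$

**Lemma 6.** *Choose at least two clusters from each of several clusterings. If the intersection graph of the chosen clusters is connected, then no tree captures all of these clusterings.*

*Proof.* Suppose a tree does, and let $N$ be its smallest node containing all the chosen clusters. Each chosen cluster lies in a node that avoids another chosen cluster. That node is a proper subset of $N$, so the cluster lies in a child of $N$. By connectivity, all the chosen clusters lie in the same child. This contradicts the choice of $N$. $\square$

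## 3 Small Separation

This section determines the cost of not knowing $t$ at the parameters of [KSB16]. The results are as follows.

- *Positive result below the threshold* (Section 3.1). If $\lambda\ge4$ or $\alpha\ge2+\sqrt7$, then $O(n/\log n)$ trees suffice.
- *Lower bound below the threshold* (Section 3.2). If $\eta=1$, and $\lambda<6$ or $\alpha<5$, then $\Omega(n/\log n)$ trees can be necessary.
- *Positive result at the threshold* (Section 3.3). If $\lambda\ge6$ or $\alpha\ge3+2\sqrt3$, then $\lfloor\log n\rfloor$ trees suffice.

### 3.1 Positive result below the threshold

We build one tree for each small value of $t$. Clusterings with large $t$ have few clusters, and random sampling handles them all together.

**Theorem 7.** *Under $(\lambda,\eta)$-center separation with $\lambda\ge4$, or $(\alpha,\eta)$-center proximity with $\alpha\ge2+\sqrt7$, we have $\tau(X)=O(n/\log n)$. A randomized polynomial-time algorithm finds such trees with probability $1-o(1)$.*

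### 3.2 Lower bound below the threshold

Two clusterings can each regard parts of the other as sparse noise, for different reasons. A cluster may be negligible because it has slightly too few points, or because its radius is slightly too large for it to fit in a test ball. Clusters of this kind can be arranged in cycles.

**Theorem 8.** *Let $\eta=1$, and let $4\le\lambda<6$ or $2+\sqrt7\le\alpha<5$. For every $L\ge3$ there is an instance with $O(L\log L)$ points and nice clusterings $\mathcal C_1,\dots,\mathcal C_L$, with $m(\mathcal C_j)=2j+1$, such that no tree captures three of them. Hence the worst-case value of $\tau(X)$ is $\Theta(n/\log n)$.*

The clusterings with $j\ge0.99L$ already require $\Omega(L)$ trees. So the bound persists even if $t$ is known to within one percent.

### 3.3 Positive result at the threshold

Once the gap reaches 4, it is enough to know $t$ within a factor of two.

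**Theorem 9.** *Let $\mathcal F_u$ consist of the balls $B(p,d(p,q))$, for $p,q\in X$, that contain at least $2^u$ points. Then $\mathcal T(\mathcal F_u)$ captures every clustering with gap $4$, $\eta$-sparse noise and $2^u\le m(\mathcal C)<2^{u+1}$. Hence $\tau(X)\le\lfloor\log n\rfloor$ if $\lambda\ge6$ or $\alpha\ge3+2\sqrt3$.*

*Proof.* We have $B(s_i,r_i)\in\mathcal F_u$. Every ball in an $r_i$-chain has more than $m(\mathcal C)/2$ points, so it meets $S$. Suppose one of these balls meets $S_i$. Then all points of that ball and of the next are within $4r_i$ of $S_i$, so both balls meet $S_i$ and no other cluster. By induction, a chain starting in $S_i$ never reaches $S\setminus S_i$. Now apply Lemmas 5 and 4, with $0\le u<\lfloor\log n\rfloor$. $\square$

## 4 Large Separation

We now determine how the number of trees falls as the separation grows.

- *Positive result* (Section 4.1). One algorithm attains each of the three terms in (1).
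- *Lower bound* (Section 4.2). One Euclidean construction matches their minimum.

### 4.1 Positive result

The algorithm cannot enumerate the nice clusterings. It works instead with a local test that each of their clusters passes.

**Definition 10** (Peak). *Fix $\gamma$ and $\eta$. Let $c\in X$, let $0<\rho\le R$ be distances occurring in $X$, and let $1\le t\le n/2$ be an integer. The tuple $P=(c,\rho,t,R)$ is a peak if*

- *$|B(c,\rho)|\ge t$, and*
- *every ball $B(x,\eta R)$ with $x\in X$ contains fewer than $t/2$ points of the shell $B(c,(\gamma-1)\rho)\setminus B(c,\rho)$.*

In chains and linkage trees, we identify $P$ with the ball $B(c,\rho)$.

Suppose $\mathcal C$ has gap $\gamma$ and $\eta$-sparse noise, and $r_i>0$. Every $y\in S\setminus S_i$ satisfies $d(s_i,y)>(\gamma-1)r_i$, so the shell around $B(s_i,r_i)$ contains only noise. Therefore
$$(s_i,\ r_i,\ m(\mathcal C),\ r(\mathcal C))\ \text{ is a peak.}\tag{2}$$

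We say that $X$ has *doubling dimension at most $\Delta$*, for an integer $\Delta\ge1$, if every ball centered in $X$ is covered by $2^\Delta$ balls of half the radius centered in $X$. For $X\subseteq\mathbf R^D$, the usual volume bound of $5^D$ allows $\Delta=3D$.

Put $q_0=\lfloor\gamma/(600\log\gamma)\rfloor-1$. We label the peaks by one of three rules.

| Rule | Requires | Label of $(c,\rho,t,R)$ | Number of labels $H$ | Group size $q$ |
|---|---|---|---|---|
| A | $\gamma\ge20$ | $\lfloor\log t\rfloor$ | $\lfloor\log n\rfloor$ | $\lfloor\gamma/20\rfloor$ |
| B | $\gamma\ge2^{15}$, doubling dimension at most $\Delta$ | $\lfloor\log t\rfloor\bmod H$ | $\Delta$ | $q_0$ |
| C | $\gamma\ge2^{15}$, $\eta>1$ | $\lfloor\log_\eta R\rfloor\bmod H$ | $\lceil1/\log\eta\rceil$ | $q_0$ |

> **Algorithm 1: Peak linkage**
>
> **Input:** $(X,d)$, $\gamma$, $\eta$ and an applicable rule.
> **Output:** $\lceil H/q\rceil$ trees.
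>
> 1. List all peaks and label them.
> 2. Divide the labels into $\lceil H/q\rceil$ groups of size at most $q$.
> 3. For each group, output the linkage tree of the peaks with a label in that group.

There are polynomially many tuples to test, so the algorithm runs in polynomial time.

**Theorem 11.** *Under each rule, every clustering with gap $\gamma$ and $\eta$-sparse noise is captured by one of the trees that Algorithm 1 outputs.*

When $\eta\ge4$, a direct argument gives one tree with moderate constants.

**Theorem 12.** *If $\eta\ge4$ and $\gamma\ge30$, the linkage tree of all peaks captures every clustering with gap $\gamma$ and $\eta$-sparse noise. In particular, $\tau(X)=1$ under $(32,4)$-center separation and under $(33,4)$-center proximity.*

### 4.2 Lower bound

The clusters in the next construction are nearly uniform samples from Euclidean balls, with smaller balls having fewer points but higher density.

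**Theorem 13.** *There is an absolute constant $c>0$ with the following property. For all $\lambda\ge6$, $\eta\ge1$, $D\ge1$ and $n\ge2$, there is a set $X\subseteq\mathbf M=\mathbf R^D$ of at most $n$ points such that, under $(\lambda,\eta)$-center separation,*
$$\tau(X)\ \ge\ \frac c\lambda\,\min\Big\{\log n,\ D\log\lambda,\ \frac{\log\lambda}{\log\eta}\Big\}.$$
*By Lemma 4, the same bound holds under $(\lambda-1,\eta)$-center proximity.*

**Corollary 14.**

1. *For $\eta=1$ and general metrics, the worst-case value of $\tau(X)$ is $\Theta(1+(\log n)/\lambda)$ for all $\lambda\ge6$. Under center proximity it is $\Theta(1+(\log n)/\alpha)$ for all $\alpha\ge3+2\sqrt3$.*
2. *For $\lambda\ge2^{16}$ and $\eta\ge1$, the worst-case value in $\mathbf R^D$ is given by (1). For general metrics, omit the term $D\log\lambda$. The same holds under center proximity, with $\alpha$ in place of $\lambda$.*

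*Proof.* The lower bounds follow from Theorem 13 and $\tau\ge1$. For the upper bounds, take $\gamma$ from Lemma 4. In part 1, use Theorem 9 if $\gamma<20$ and rule A otherwise. In part 2, we have $q_0=\Theta(\gamma/\log\gamma)$, and we use the best applicable rule. $\square$

Algorithm 1 outputs a single tree when $H\le q$. Comparing this condition with Theorem 13 gives the following.

**Corollary 15.** *Up to constant factors, the least $\lambda$ (or $\alpha$) that guarantees a single tree for all nice clusterings is*

- *$\log n$, for $\eta=1$ and $n$-point metrics, as $n\to\infty$;*
- *$D\log D$, for $\eta=1$ and finite subsets of $\mathbf R^D$, as $D\to\infty$;*
- *$\varepsilon^{-1}\log(1/\varepsilon)$, for $\eta=1+\varepsilon$ and finite metrics, as $\varepsilon\to0$.*

## Appendix: Proofs

### A.1 Proof of Theorem 7

By Lemma 4, all the clusterings in question have gap 2. Put $K=\frac12\ln n$.

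**Small clusters.** For each $t<n/K$ we build one tree for the clusterings with $m(\mathcal C)=t$. The construction is the ball graph of [KSB16], taken at all radii.

Call a ball $B(p,d(p,q))$ *heavy* if it has at least $t$ points. Let $G_\rho$ be the graph on the heavy balls of radius at most $\rho$, with an edge between two balls that share at least $t/2$ points. For each $x$, fix a heavy ball $B_x\ni x$ of least radius. At level $\rho$, put distinct points $x,y$ in the same class if $B_x$ and $B_y$ lie in the same component of $G_\rho$. These partitions coarsen as $\rho$ grows, so they form a tree.

Fix $\mathcal C$ and $i$, and let $\mathcal H$ be the set of vertices of $G_{r_i}$ that meet $S_i$. By the gap, they meet no other cluster. By sparseness, each has more than $t/2$ points of $S_i$, so it is equal or adjacent to $B(s_i,r_i)$. A neighbor of a member of $\mathcal H$ shares a non-noise point with it, and so belongs to $\mathcal H$. Thus $\mathcal H$ is a component. For $x\in S$, we have $B_x\in\mathcal H$ exactly when $x\in S_i$. The tree therefore captures $\mathcal C$.

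**Large clusters.** If $m(\mathcal C)\ge n/K$, then $k\le K$. For each $2\le k\le K$, draw $\lceil\sqrt n\ln^2n\rceil$ independent uniform tuples from $X^k$. Output the Voronoi partition of each tuple as a tree.

For the analysis, enlarge each $S_i$ to a set $S_i^+$ that depends only on the centers:

- Under proximity, $S_i^+=\{x:\alpha\, d(x,s_i)<d(x,s_j)\text{ for all }j\ne i\}$.
- Under separation, $S_i^+=\{x:\lambda\, d(x,s_i)<\min_{a\ne b}d(s_a,s_b)\}$.

The enlarged sets are disjoint and satisfy the same proximity or separation condition, so they have gap 2. If a tuple has one point in each $S_i^+$, its Voronoi partition therefore captures $\mathcal C$.

A random tuple has this property with probability at least $k!/K^k\ge e^{-K}=n^{-1/2}$. There are at most $Kn^K$ choices of centers. So the probability that some clustering is missed is at most $Kn^Ke^{-\ln^2n}=o(1)$.

In total we used at most $n/K+K\lceil\sqrt n\ln^2n\rceil=O(n/\log n)$ trees. $\square$

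### A.2 Proof of Theorem 8

**Construction.** Take $g=\lceil12\ln L\rceil$ gadgets. In each gadget, give every *level* $j\in\{1,\dots,L\}$ a *phase* in $\mathbf Z_3$. Choose the phases so that any three levels have three different phases in some gadget. A random choice succeeds with positive probability, since $\binom L3(7/9)^g<1$.

Fix $1\le\rho_1<\dots<\rho_L<2$ with $\lambda\rho_L<6$, or with $\alpha\rho_L<5$ in the case of proximity. Each gadget is the following weighted graph.

- It has points $p(a,i)$ for $a\in\mathbf Z_6$ and $1\le i\le L$.
- For each level $j$, it has a center $c(j,a)$ for each of the two values $a\in\mathbf Z_6$ congruent modulo 3 to the phase of $j$.
- Edges of length $\rho_j$ join $c(j,a)$ to $p(a,i)$ and $p(a+1,i)$ for all $i\le j$.

Let $\mathbf M=X$ be the disjoint union of the gadgets, with the shortest-path metric truncated at 10. It has $8Lg$ points. A *star* is a center together with its neighbors. Let $\mathcal C_j$ consist of all stars of level $j$. Then $m(\mathcal C_j)=2j+1$ and $r(\mathcal C_j)=\rho_j$.

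**Separation.** Map a gadget to the cycle $\mathbf Z_{12}$ by $p(a,i)\mapsto2a$ and $c(j,a)\mapsto2a+1$. Every edge moves one step and has length at least 1. So two centers of level $j$ are at distance at least 6, and a point of a star is at distance at least 5 from every other center of that level. This gives $\lambda$-center separation or $\alpha$-center proximity, respectively.

**Sparseness.** A ball of radius $\rho_j<2$ consists of one vertex and its neighbors along edges of level at most $j$. We check that it has at most $j<m(\mathcal C_j)/2$ noise points.

- The ball around $p(a,i)$ contains at most one center of each level. Its noise is at most the point itself and $j-1$ centers of lower levels.
- The ball around $c(j',a)$ is a single point if $j'>j$, and has no noise if $j'=j$.
- Consider the ball around $c(j',a)$ with $j'<j$. In this gadget, $\mathcal C_j$ covers the points $p(b,i)$ with $i\le j$ for two of the three residues of $b$ modulo 3. At least one of $a,a+1$ has such a residue. So the ball has at most $j'+1\le j$ noise points.

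**Conflict.** Given three levels, take a gadget in which their phases differ. There they have six stars, one for each $a\in\mathbf Z_6$. The stars for $a-1$ and $a$ share the point $p(a,1)$. By Lemma 6, no tree captures all three clusterings.

Hence $\tau(X)\ge L/2$. Taking $L=\Theta(n/\log n)$ and using Theorem 7 completes the proof. $\square$

### A.3 Proof of Theorem 11

Let $P=(c,\rho,t,R)$ and $P'=(c',\rho',t',R')$ be peaks with disjoint balls. If $d(c,c')+\rho'\le(\gamma-1)\rho$, then $B(c',\rho')$ lies in the shell of $P$. In that case,
$$\text{if $N$ balls of radius $\eta R$ centered in $X$ cover $B(c',\rho')$, then } t'<Nt/2.\tag{3}$$

Call $P$ and $P'$ *rivals* if their balls are disjoint and $d(c,c')\le\frac\gamma4\max(\rho,\rho')$. For rivals with $\rho'\le2\rho$, we have $d(c,c')+\rho'\le(\gamma/2+2)\rho\le(\gamma-1)\rho$, so (3) applies. An *octave* is an interval $(2^{o-1},2^o]$ with $o\in\mathbf Z$.

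**Lemma 16.** *Let $P$ and $P'$ be rivals.*

1. *We have $\lfloor\log t\rfloor\ne\lfloor\log t'\rfloor$.*
2. *If $\rho,\rho'$ lie in the same octave and $X$ has doubling dimension at most $\Delta$, then $\lfloor\log t\rfloor\not\equiv\lfloor\log t'\rfloor\pmod\Delta$.*
3. *If $\rho,\rho'\in(2^{o-1},2^o]$ and $\eta>1$, then $w(P)\ne w(P')$, where $w(P)=\lfloor\log_\eta\min(R,2^o)\rfloor$.*

*Proof.* For part 1, say $\rho'\le\rho$. Then $\rho'\le\eta R$, and (3) gives $t'<t/2$.

For part 2, $B(c',\rho')$ is covered by $2^\Delta$ balls of radius $\rho'/2\le\eta R$. So $t'<2^{\Delta-1}t$, and by symmetry $t<2^{\Delta-1}t'$. The two integers thus differ by at most $\Delta-1$, and they are distinct by part 1.

For part 3, suppose $w(P)=w(P')=w$. Then $\eta R\ge\eta^{w+1}>\min(R',2^o)\ge\rho'$, so $t'<t/2$. By symmetry $t<t'/2$, a contradiction. $\square$

A coloring of a family of peaks is *proper* if rivals get different colors.

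**Lemma 17.** *Let $\mathcal F$ be a family of peaks satisfying one of the following conditions.*

*(a) $\mathcal F$ has a proper coloring with $\chi\le\gamma/20$ colors.*

*(b) $\gamma\ge2^{15}$, and for each octave the peaks of $\mathcal F$ with radius in that octave have a proper coloring with $\chi\le\gamma/(600\log\gamma)$ colors.*

*Then any two points joined by a $\rho$-chain are at distance at most $\gamma\rho$.*

*Proof.* Suppose that $d(x,y)>\gamma\rho$, and take a shortest $\rho$-chain from $x$ to $y$. Let its centers be $c_i$ and its radii $\rho_i$. Non-consecutive balls of the chain are disjoint.

Lay closed intervals of lengths $2\rho_1,2\rho_2,\dots$ end to end, covering $[0,\Lambda]$, and let $z_i$ be their midpoints. The triangle inequality gives $\Lambda>\gamma\rho$ and $d(c_i,c_l)\le|z_i-z_l|$.

Split each color in two according to the parity of the index. Two peaks with the same refined color (and the same octave, in case (b)) are disjoint and are not rivals. Hence
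$$|z_i-z_l|>\tfrac\gamma4\max(\rho_i,\rho_l).\tag{4}$$

*Case (a).* Apply (4) to successive intervals of one refined color. All but the last of them have total length at most $8\Lambda/\gamma$. The last has length at most $2\rho<2\Lambda/\gamma$. Summing over the $2\chi$ refined colors gives $\Lambda<20\chi\Lambda/\gamma\le\Lambda$, a contradiction.

*Case (b).* Rescale by a power of two so that $1/2<\rho\le1$. Say that the $i$-th interval has *rank* $j\ge0$ if $\rho_i\in(2^{-j-1},2^{-j}]$. Put $h=\lfloor\log(\gamma/16)\rfloor$, so that $\gamma/32<2^h\le\gamma/16$ and $[0,2^h)\subseteq[0,\Lambda]$. We will find an uncovered point in $[0,2^h)$.

For $j\ge-h$, a *$j$-cell* is a half-open dyadic subinterval of $[0,2^h)$ of length $2^{-j}$. All $j$-cells with $j<0$ are *alive*. For $j\ge0$, a $j$-cell is alive if its parent is alive and it meets no interval of rank $j$. Let $\mu_j$ be the total length of the alive $j$-cells.

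Fix $j\ge0$ and a $(j-h)$-cell. The intervals of rank $j$ that meet it have their midpoints in a window of length $(2^h+2)2^{-j}\le(\gamma/8)2^{-j}$. By (4), there are at most $2\chi$ of them. Each meets at most three $j$-cells. A $j$-cell with an alive parent lies in an alive $(j-h)$-cell, so
$$\mu_j\ \ge\ \mu_{j-1}-6\chi\,2^{-h}\mu_{j-h}.$$

We claim that $\mu_j\ge(1-1/h)\mu_{j-1}$ for all $j>-h$. This is clear for $j<0$. If it holds below $j$, where $j\ge0$, then $\mu_{j-h}\le(1-1/h)^{-(h-1)}\mu_{j-1}\le e\,\mu_{j-1}$. The claim for $j$ follows, because
$$6e\chi\,2^{-h}\le\frac{192\,e}{600\log\gamma}\le\frac1h .$$
So $\mu_j>0$ for every $j$. Once $j$ exceeds all the ranks, an alive $j$-cell meets no interval. This contradicts the fact that the intervals cover $[0,\Lambda]$. $\square$

*Proof of Theorem 11.* Let $\mathcal F$ be the family of peaks belonging to one group of labels. We first check that Lemma 17 applies.

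- Under rule A, the labels give condition (a), by Lemma 16(1).
- Under rule B, the labels give condition (b), by Lemma 16(2).
- Under rule C, color the octave $(2^{o-1},2^o]$ by $w$. This coloring is proper by Lemma 16(3). Put $w^*=\lfloor\log_\eta2^o\rfloor$. Since $R\ge\rho>2^{o-1}$, all colors lie in $[w^*-H,w^*]$. A color below $w^*$ equals $\lfloor\log_\eta R\rfloor$, and is therefore determined by the label. So at most $q_0+1$ colors occur, which gives condition (b).

Now let $\mathcal C$ have gap $\gamma$ and $\eta$-sparse noise. Its peaks (2) all have the same $t$ and $R$, so they lie in the same family $\mathcal F$. By Lemma 17 and the gap, no $r_i$-chain joins $S_i$ to $S\setminus S_i$. Lemma 5 completes the proof. $\square$

### A.4 Proof of Theorem 12

Consider a chain of peaks in which non-consecutive balls are disjoint. Let $\rho$ be its largest radius, attained by the peak $P$. We show, by induction on the number of peaks, that its length $\sum_i2\rho_i$ is at most $12\rho$.

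On one side of $P$, take the adjacent peak and then the maximal run of peaks of radius less than $\rho/4$. By induction, the run has length at most $3\rho$.

Suppose another peak $P'$ follows. It is disjoint from $P$, and it satisfies $\rho/4\le\rho'\le\rho$ and $d(c,c')\le6\rho+\rho'$. Hence
$$d(c,c')+\rho'\le8\rho\qquad\text{and}\qquad d(c,c')+\rho\le29\rho'.$$
Also $\rho'\le\eta R$ and $\rho\le\eta R'$. So (3) applies in both directions with $N=1$, giving $t'<t/2$ and $t<t'/2$. This is impossible.

Each side therefore has length at most $2\rho+3\rho$, and the whole chain has length at most $12\rho$. Applied to shortest chains, this shows that an $r_i$-chain only joins points at distance at most $12r_i$. The theorem follows from (2) and Lemmas 5 and 4. $\square$

### A.5 Proof of Theorem 13

We need a tiling lemma and a standard sampling bound.

**Lemma 18.** *Let $Q$ be a power of two and $A=Q^2$. Let $W$ be a set of $2A$ indices, each with a length $\ell_j\in\{1,\frac12,\dots,\frac1Q\}$. Then there are $J\subseteq W$ and a tiling of $[0,2A]$ by intervals labeled by $J$ with the following property. For each $j\in J$ there are at least two tiles labeled $j$, each has length $\ell_j$, and their midpoints are spaced $A\ell_j$ apart.*

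*Proof.* Form as many disjoint batches as possible, each consisting of $Q$ indices of equal length. There are at most $Q$ different lengths, and fewer than $Q$ indices of each length are left over. So more than $A$ indices are used, and there are at least $Q$ batches.

Assign one batch to each of the sets $Z_s=[s,s+1]+Q\mathbf Z$, for $s=0,\dots,Q-1$. Suppose the batch for $Z_s$ has length $\ell$. Since $Q\ell$ is an integer, $A\ell$ is a period of $Z_s$. Within $[0,A\ell]$, the set $Z_s$ has $Q\ell$ unit intervals, and these split into exactly $Q$ tiles of length $\ell$. Give one tile to each index of the batch, and repeat with period $A\ell$. Each index then has $2/\ell\ge2$ tiles in $[0,2A]$. $\square$

For a class of sets of VC-dimension $V$, the expected supremum over the class of the deviation between a probability measure and its empirical measure on $m$ independent samples is $O(\sqrt{V/m})$ [Ver18, Theorem 8.3.23]. Balls in $\mathbf R^p$ have VC-dimension $p+1$. This gives the following.

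**Fact 19.** *There is an absolute constant $C_0$ such that, for all $p,m\ge1$, the unit ball of $\mathbf R^p$ contains a set of $m$ distinct points with at most $m\sigma^p+C_0\sqrt{pm}$ points in any ball of radius $\sigma$, for every $\sigma\ge0$.*

**Parameters.** Let $Q\ge8$ be the least power of two with $A=Q^2>\lambda$. Then $A\le11\lambda$ and $\log Q\ge\frac12\log\lambda$. For an absolute constant $C_1$ fixed below, put
$$L=\Big\lfloor\min\Big\{\frac{\log n}{C_1},\ \frac{D\log Q}{16},\ \frac{\log Q}{16\log\eta}\Big\}\Big\rfloor .$$
It suffices to construct $X$ with $2A\,\tau(X)\ge L+1$. This is trivial if $L<2A$, so assume $L\ge2A$.

Put $p=\lceil8L/\log Q\rceil$. Then $p\le16L/\log Q$, which gives $p\le D$ and $\eta\le\eta^p\le2$. Also $p\le3L$. We work in a subspace $\mathbf R^p$ of $\mathbf R^D$. A ball of $\mathbf R^D$ meets this subspace, if at all, in a ball of no larger radius, so it is enough to check sparseness there.

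Let $m_*=\lceil16(C_0+3)^2L^2p\,16^L\rceil$. For each level $j=1,\dots,L$, define
$$\rho_j=256^{-j/p},\qquad m_j=16^{L-j}m_* .$$
Then $1/Q\le\rho_j<1$. Let $\ell_j$ be the power of two in $[\rho_j,2\rho_j)$, so that $1/Q\le\ell_j\le1$. Let $Y_j$ be a set of $m_j$ points given by Fact 19.

**Construction.** For every set $W$ of $2A$ levels, place a copy of the tiling from Lemma 18 on the first coordinate axis. Keep different copies at distance at least $A$.

For a tile labeled $j$ with midpoint $z$, form a cluster with center $z$. It consists of the set $z+\rho_jY_j$, the point $z$, and the two endpoints of the tile. Let $X$ be the union of all the clusters. For each level $j$ that labels some tile, let $\mathcal C_j$ consist of the clusters of level $j$.

There are at most $2^L$ tilings, each with at most $2AQ\le L^2$ tiles. Each cluster has at most $16^Lm_*+3$ points. Hence $|X|\le2^{C_1L}\le n$ for a suitable absolute constant $C_1$.

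**Separation.** We have $r(\mathcal C_j)\le\rho_j$ and $m(\mathcal C_j)\ge m_j$. The centers of level $j$ are at distance at least $A\ell_j>\lambda\rho_j$ from one another.

**Sparseness.** Let $B$ be a ball of radius $\eta\rho_j\le2$. Centers of the same level are at least $Q\ge8$ apart, and clusters have radius at most 1. So $B$ meets at most one cluster of each level $i\ne j$.

If $i>j$, that cluster has at most $16^{-(i-j)}m_j+3$ points in all. If $i<j$, Fact 19 bounds the number of its points in $B$ by
$$m_i\Big(\frac{\eta\rho_j}{\rho_i}\Big)^p+C_0\sqrt{pm_i}+3\ \le\ 2\cdot16^{-(j-i)}m_j+C_0\,4^L\sqrt{pm_*}+3 .$$
Summing over $i\ne j$, the number of noise points of $\mathcal C_j$ in $B$ is at most
$$\frac{3m_j}{15}+L(C_0+3)\,4^L\sqrt{pm_*}\ \le\ \frac{m_j}5+\frac{m_*}4\ <\ \frac{m_j}2 .$$
So every $\mathcal C_j$ has $(\lambda,\eta)$-center separation.

**Conflict.** Suppose that $2A\,\tau(X)\le L$, and take $\tau(X)$ trees capturing all nice clusterings. Assign each level $j$ to a tree that captures $\mathcal C_j$. Levels that label no tile are assigned arbitrarily. Some tree then receives a set $W$ of $2A$ levels.

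In the tiling built for $W$, consecutive tiles share an endpoint, so their clusters intersect. Every level that occurs in this tiling occurs at least twice. By Lemma 6, the tree cannot capture the clusterings of all these levels. This contradiction shows that $2A\,\tau(X)\ge L+1$. $\square$
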